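\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nn}[1]{\|#1\|_{\circ}}
\newcommand{\ta}{\mathsf{t}}
\newcommand{\tb}{\mathsf{s}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\title{\bf Phase Transition of Linear Convergence in Sparse Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
SVRG solves the Lasso at a linear rate when the true parameter is sparse enough. Qu, Li and Xu observed that the rate turns sub-linear when the parameter becomes denser. We locate this transition and prove that it belongs to the problem rather than to SVRG. For a Gaussian design with $n/p\to\delta<1$ and the usual vanishing regularization, it occurs on the Donoho--Tanner curve. On the sparse side, SVRG with continuation comes within root-mean-square distance $\varepsilon$ of the minimizer in $O(\log(1/\varepsilon))$ passes over the data. On the dense side, {\em every algorithm with $o(np)$ bits of memory and a data-independent reading order needs $\Omega(1/\varepsilon)$ passes}, and this order is attained. The lower bound is unconditional, allows unlimited computation, and holds even if the true parameter is given to the algorithm. We also show that the group Lasso has no such phase: it can be solved at a linear rate on both sides of its recovery threshold.
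\end{abstract}

\section{Introduction}
This paper determines when the Lasso with Gaussian design can be solved at a dimension-free linear rate by a method that does not store the data, and finds the best possible rate when it cannot. Given samples $(x_i,y_i)\in\R^p\times\R$, $i\le n$, we consider
\begin{equation}\label{obj}
\underset{\theta\in\R^p}{\mbox{Minimize:}}\quad G_\lambda(\theta)\triangleq F(\theta)+\lambda\psi(\theta),\qquad F(\theta)=\frac1{2n}\sum_{i=1}^n(\langle x_i,\theta\rangle-y_i)^2,
\end{equation}
for two regularizers:
\begin{itemize}
\item Lasso: $\psi(\theta)=\|\theta\|_1$.
\item Group Lasso: $\psi(\theta)$ is the sum of the Euclidean norms of disjoint groups of coordinates.
\end{itemize}
The objective is not strongly convex when $p>n$. If the true parameter $\theta^*$ has $r$ nonzero entries and $r\log p$ is small compared with $n$, restricted strong convexity takes the place of strong convexity. Proximal gradient descent \cite{ANW} and the stochastic variance reduced gradient method (SVRG) \cite{JZ,XZ14,QLX} then converge linearly, up to the statistical error.

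Qu, Li and Xu \cite[Appendix A]{QLX} ran SVRG outside this regime. With $n=2500$ and $p=5000$ they saw the rate change from linear to sub-linear somewhere between $r=750$ and $r=1000$. They noted that analyses based on Hoffman's bound \cite{KNS} do not predict this, since those give a linear rate for every $r$, with a constant that is hard to evaluate. Their own theorem is a sufficient condition that stops applying when $r$ is large. Three questions remain. Where is the transition? How slow is convergence beyond it? Could acceleration, coordinate updates, limited-memory preconditioning or some new idea remove it?

\subsubsection*{Contribution of the paper}
We answer these questions in the model of that experiment. Let $n/p\to\delta<1$ and $\lambda\asymp\sqrt{\log p/n}$, and let $\delta_c$ be the sampling ratio at which minimizing $\psi$ starts to recover $\theta^*$. For the Lasso this is the Donoho--Tanner threshold. One pass means $np$ readings of entries of the design matrix. The number of passes needed to reach $\|\theta-\hat\theta\|_2\le\varepsilon\sqrt p$, where $\hat\theta$ is the minimizer, is as follows.
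\begin{center}
\begin{tabular}{l|cc}
 & sparse phase, $\delta>\delta_c$ & dense phase, $\delta<\delta_c$\\\hline
Lasso & $O(\log(1/\varepsilon))$ & $\boldsymbol{\Theta(1/\varepsilon)}$\\
Group Lasso & $O(\log(1/\varepsilon))$ & $O(\log(1/\varepsilon))$
\end{tabular}
\end{center}
The main result is the lower bound in the upper right entry. It is an average-case time--space lower bound. It makes no assumption on the form of the updates and uses no complexity conjecture. The algorithm may read rows, columns or single entries, in any fixed or random order that does not depend on the data.

The table also reverses the role of polyhedrality. At fixed dimension, a polyhedral regularizer is what gives a linear rate through Hoffman's bound. In high dimension it is the polyhedral regularizer that has a sub-linear phase, and the curved one that does not.

The lower bound has two steps. First, we expand the Lasso solution in polynomials of the design that are indexed by trees. The weight on trees of height at least $D$ is proportional to the probability that a branching process survives $D$ generations. In the dense phase this process is critical, and the weight is of order $D^{-2}$. Second, we show that $T$ passes with little memory capture almost none of the weight above height $CT$, because the entries on a long path are rarely read in the order in which they must be multiplied.

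\subsubsection*{Related work}
The recovery threshold is due to Donoho and Tanner \cite{DT}; see \cite{ALMT} for general regularizers. Linear convergence on its sparse side is known for approximate message passing (AMP) \cite{DMM,DJM}, and for projected gradient descent given the radius $\psi(\theta^*)$ \cite{ORS}. Our SVRG result for that side combines the same geometry with the continuation scheme of \cite{XZ13}, and is included to complete the picture. On the dense side, AMP is known to converge to the Lasso solution at fixed $\lambda$ \cite{BM12} and to the minimum $\ell_1$-norm interpolator \cite{LW}. Our upper bound follows the correlation recursion of \cite{Bol,BM12} and extracts its rate uniformly in $\lambda$. These works study particular algorithms.

Lower bounds for finite sums \cite{AB,WS} use worst-case functions behind an oracle. They do not apply to \eqref{obj}, where one stochastic gradient reveals a whole sample. The bounds of \cite{BHSW,DEM} concern linear systems accessed through matrix--vector products. Celentano, Montanari and Wu \cite{CMW} bound the error of batch first-order methods as estimators of $\theta^*$. Memory bounds such as \cite{SSV,DH,PGVSV} also concern estimation or testing. They do not address the cost of computing $\hat\theta$, which in our theorem stays high when $\theta^*$ is known.

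Several of our tools are borrowed. Tree polynomials and their Gaussian limits come from \cite{BLM,MW,JP}; Lemma~\ref{lem:tree} is a rectangular, labelled version of the calculus in \cite{JP}. Reducing an oblivious program to a communication game goes back to Alon and Maass \cite{AM}, and our game resembles pointer chasing \cite{NW}. The splitting step in Lemma~\ref{lem:game} is in the spirit of Eldan's measure decompositions \cite{Eld}.

\section{Problem Setup and Notations}
\subsection{Statistical model}
The matrix $X\in\R^{n\times p}$ has rows $x_i$ and independent $N(0,1)$ entries. We observe $y=X\theta^*+\xi$, with independent noise $\xi\sim N(0,I_n)$. The coordinates are divided into groups of a fixed size $q$, and $\psi$ is the sum of the Euclidean norms of the groups. The Lasso is the case $q=1$. We let $n\to\infty$ with
\[
n/p\to\delta\in(0,1),\qquad \lambda_n\in(0,1],\qquad \lambda_n\to\lambda\in[0,1].
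\]
The usual choice $\lambda_n\asymp\sqrt{\log p/n}$ has $\lambda=0$. We write $G=G_{\lambda_n}$, and $\hat\theta$ is a minimizer of $G$.

The vector $\theta^*$ is deterministic. Its groups take values in a fixed finite subset of $\R^q$, and the value $a$ has limiting frequency $\pi_a>0$. Let $\Theta$ have law $\pi$, and assume $\rho\triangleq\PP(\Theta\ne0)>0$. The experiment in \cite{QLX} has $q=1$ and values $0,\pm1$.

For a vector of any length put $\nn v=\|v\|_2/\sqrt p$. Unmarked norms are Euclidean or operator norms. The proximal map of $\vartheta\psi$ acts on each group by $\eta(z;\vartheta)=(1-\vartheta/\|z\|)_+z$. Positive constants $c,C$ depend only on $\delta,q,\pi$; in particular they do not depend on $\lambda$ or on the number of passes. ``With high probability'' (w.h.p.) means with probability tending to one.

\subsection{The threshold}
With $g\sim N(0,I_q)$ independent of $\Theta$, define
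\begin{equation}\label{dc}
\delta_c=\min_{\alpha\ge0}\frac1q\,\E\operatorname{dist}^2\big(g,\alpha\,\partial\|\cdot\|(\Theta)\big)=\min_{\alpha\ge0}\frac{\rho(q+\alpha^2)+(1-\rho)\E(\|g\|-\alpha)_+^2}{q}.
\end{equation}
For $q=1$ this is the Donoho--Tanner curve. We call $\delta>\delta_c$ the {\em sparse phase} and $\delta<\delta_c$ the {\em dense phase}.

\subsection{Assumptions on the algorithm}
\begin{definition}\label{def:alg}
A {\em $T$-pass low-memory algorithm} is a sequence of procedures, one for each $n$, of the following form, for some deterministic $\epsilon_n\to0$.
\begin{enumerate}
\item A random seed, independent of the data, determines a finite sequence of sets $S_1,S_2,\ldots\subset[n]\times[p]$ with $|S_k|\le\epsilon_nnp$ and $\sum_k|S_k|\le Tnp$.
\item The procedure keeps a state of at most $\epsilon_nnp$ bits. Step $k$ replaces the state by an arbitrary measurable function of the state, the entries of $X$ in $S_k$, the vector $y$ and the seed.
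\item The output $\theta_{\rm out}$ is a measurable function of the final state, $y$ and the seed.
\end{enumerate}
\end{definition}
Run in finite precision on \eqref{obj}, the following methods are of this form: SVRG, SAG, SAGA, SDCA and SGD with uniform or shuffled sampling; their accelerated versions; cyclic and randomized coordinate descent; batch proximal and primal--dual methods; AMP; and limited-memory quasi-Newton methods. Some limit on memory is necessary, since computation is free and an algorithm that stores $X$ needs one pass.

\section{Main Result}
We treat the dense phase first, then the sparse phase, and then combine them. Proofs are in the appendix.

\subsection{Results for the dense phase}
\begin{theorem}\label{thm:lower}
Consider the Lasso with $\delta<\delta_c$. For every fixed $T\ge1$ and every $T$-pass low-memory algorithm, w.h.p.
\[
\frac1p\|\theta_{\rm out}-\hat\theta\|_2^2\ \ge\ \frac{c\,e^{-C\lambda T}}{T^2}
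\qquad\mbox{and}\qquad
\frac{G(\theta_{\rm out})-G(\hat\theta)}{\lambda_np}\ \ge\ \frac{c\,e^{-C\lambda T}}{T^4}.
\]
The algorithm, including its reading order, may depend on $\theta^*$.
\end{theorem}
We make three remarks.
\begin{enumerate}
\item When $\lambda_n\to0$ the exponential factors disappear. Since $G(\hat\theta)\le C\lambda_np$ w.h.p., the relative objective gap also decays at best polynomially.
\item For a small fixed $\lambda$, the sub-linear stage lasts for an order of $1/\lambda$ passes.
\item The dimension tends to infinity with $T$ fixed. There is thus no conflict with linear rates from Hoffman's bound. The theorem shows that their constants must degenerate in the dense phase when $\lambda_n\to0$.
\end{enumerate}

The bound on the distance is attained by AMP, whose parameters are defined next.
\begin{definition}[Scalar quantities]\label{def:scalar}
For $t,\alpha>0$ let
\[
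H_{t}=\eta(\Theta+tg;\alpha t)-\Theta,\qquad \cR(t,\alpha)=\frac{\E\|H_t\|^2}{qt^2},\qquad \omega(t,\alpha)=\frac{\E\tr J}{q\delta},
\]
where $J$ is the Jacobian of $\eta(\cdot\,;\alpha t)$ at $\Theta+tg$. In the dense phase, $(\tau,\alpha)$ denotes the solution of
\begin{equation}\label{fp}
\cR(\tau,\alpha)=\delta,\qquad \alpha\tau\,(1-\omega(\tau,\alpha))=\lambda
\end{equation}
provided by Lemma~\ref{lem:scalar}, and $\omega=\omega(\tau,\alpha)$.
\end{definition}

\begin{algorithm}[h]
\caption{Approximate message passing \cite{DMM,DJM}}\label{alg:amp}
\begin{algorithmic}
\STATE $\theta^0=0$, $u^{-1}=0$, $\omega_{-1}=0$, $\tau_0^2=\E\|\Theta\|^2/(q\delta)$
\FOR{$k=0,1,\ldots$}
\STATE $u^k=(y-X\theta^k)/\sqrt n+\omega_{k-1}u^{k-1}$
\STATE $\theta^{k+1}=\eta(\theta^k+X^Tu^k/\sqrt n;\ \alpha\tau_k)$
\STATE $\omega_k=\omega(\tau_k,\alpha)$, \quad $\tau_{k+1}^2=\tau_k^2\,\cR(\tau_k,\alpha)/\delta$
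\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration reads each row once and stores $O(p)$ numbers. For a fixed number of iterations, $O(\log p)$ bits per number suffice, because the updates are Lipschitz. The algorithm uses $\pi$ but not $\theta^*$.

\begin{theorem}\label{thm:amp}
Let $\delta<\delta_c$. For every fixed integer $T\ge1$, Algorithm~\ref{alg:amp} satisfies w.h.p.
\[
\frac1p\|\theta^T-\hat\theta\|_2^2\le
\begin{cases}
C\,T^{-2}e^{-c\lambda T}&\mbox{for the Lasso }(q=1),\\
C\,e^{-cT}&\mbox{for the group Lasso }(q\ge2).
\end{cases}
\]
\end{theorem}
The two cases differ for a simple reason. At $\lambda=0$, equation \eqref{fp} forces $\E\tr J=q\delta$, while the local contraction factor is $\E\tr J^2/(q\delta)$. For the $\ell_1$ norm $J$ is a projection, so this factor is exactly one. For the group norm $J$ has eigenvalues strictly between $0$ and $1$.

\subsection{Results for the sparse phase}
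Algorithm~\ref{alg:svrg} is proximal SVRG \cite{XZ14} with a regularization level that is halved whenever an optimality test is passed, as in \cite{XZ13}.

\begin{algorithm}[h]
\caption{Proximal SVRG with continuation}\label{alg:svrg}
\begin{algorithmic}
\STATE {\bfseries Input:} epoch length $m$, step sizes $\beta$ and $\gamma$, tolerance $\kappa$. Set $\tilde\theta=0$ and $\mu=1$.
\FOR{each epoch}
\STATE $\theta_0=\tilde\theta$
\FOR{$k=1$ {\bfseries to} $m$}
\STATE Draw $i$ uniformly from $[n]$ and set $v=x_ix_i^T(\theta_{k-1}-\tilde\theta)+\nabla F(\tilde\theta)$
\STATE $\theta_k=\eta(\theta_{k-1}-\beta v;\ \beta\mu)$
\ENDFOR
\STATE $\theta^+=\frac1m\sum_{k=1}^m\theta_k$,\quad $\theta'=\eta(\theta^+-\gamma\nabla F(\theta^+);\ \gamma\mu)$
\STATE If $\nn{\theta'-\theta^+}\le\kappa\mu$, set $\tilde\theta=\theta'$ and $\mu=\max\{\mu/2,\lambda_n\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

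\begin{theorem}\label{thm:svrg}
Let $q\ge1$, $\delta>\delta_c$ and $\lambda_n\ge p^{-1/2}$. There are constants $\beta_0,\gamma,\kappa$ such that, with $\beta=\beta_0/p$ and $m=\lceil p/\beta_0^2\rceil$, the following holds w.h.p.\ over the data. For all $T$, the point $\tilde\theta$ held by Algorithm~\ref{alg:svrg} after $T$ passes satisfies
\[
\frac1p\,\E\big[\|\tilde\theta-\hat\theta\|_2^2\ \big|\ X,y\big]\le Ce^{-cT}+C\lambda_n^2 .
\]
\end{theorem}
For $\lambda_n\asymp\sqrt{\log p/n}$, the tolerance $\lambda_n^2p$ has the order $r\log p/n$ of the usual statistical error bound.

\subsection{The phase transition}
\begin{corollary}\label{cor:pt}
Let $p^{-1/2}\le\lambda_n\to0$, and fix a small $\varepsilon>0$. Consider the task of reaching $\nn{\theta_{\rm out}-\hat\theta}\le\varepsilon$ with probability at least $1/2$, for all large $n$, by a low-memory algorithm. For the Lasso, $O(\log(1/\varepsilon))$ passes suffice if $\delta>\delta_c$, and $\Theta(1/\varepsilon)$ passes are necessary and sufficient if $\delta<\delta_c$. For the group Lasso, $O(\log(1/\varepsilon))$ passes suffice whenever $\delta\ne\delta_c$.
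\end{corollary}
At $q=1$ and $\delta=1/2$, formula \eqref{dc} gives the critical density $\rho\approx0.1928$. For $p=5000$ this is $r\approx964$, inside the window from $750$ to $1000$ reported in \cite{QLX}.

The lower bound extends to adaptive importance sampling, and to randomized coordinate descent on a changing active set that holds a constant fraction of the coordinates.
\begin{corollary}\label{cor:adapt}
Suppose an algorithm is as in Definition~\ref{def:alg}, except that each step reads a row or a column drawn from a distribution that depends on the state and on $y$. If these distributions are at most $\Lambda$ times the uniform one, for a fixed $\Lambda\ge1$, then Theorem~\ref{thm:lower} holds with $\Lambda T$ in place of $T$.
\end{corollary}

\section{Conclusion and future work}
The change from a linear to a sub-linear rate in the Lasso occurs at the Donoho--Tanner threshold. Beyond it, the optimal squared error after $T$ passes is of order $T^{-2}$, and no low-memory algorithm restores a linear rate. The group Lasso has no corresponding phase.

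Our results leave several cases open. We do not treat unrestricted data-dependent reading orders, a number of passes that grows polynomially with $n$, correlated designs, or the critical case $\delta=\delta_c$. The exponent $2$ for the squared distance is sharp, but we do not claim this for the exponent $4$ of the objective gap.

\appendix
\section{Proofs}
Write $A=X/\sqrt n$. By standard Gaussian estimates, w.h.p.
\begin{equation}\label{good}
\|A\|\le C,\qquad \|A^T(AA^T)^{-1}\|\le C,\qquad \max_i\|x_i\|^2\le2p,\qquad \nn{\xi/\sqrt n}\le2p^{-1/2}.
\end{equation}
We often use $\psi(v)/p\le\nn v$ and
\[
G_\mu(\theta^*+h)/p=\tfrac12\nn{Ah-\xi/\sqrt n}^2+\mu\,\psi(\theta^*+h)/p .
\]
We also use Gordon's inequality in the following form \cite{Gor,TOH}. Let $\mathcal S\subset\R^p$ be compact, let $\Psi$ be continuous, and let $\mathbf g\in\R^p$ and $\mathbf g'\in\R^n$ be independent standard Gaussian vectors. For every $x\in\R$,
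\begin{equation}\label{gordon}
\PP\Big(\min_{h\in\mathcal S}\{\|Xh\|+\Psi(h)\}<x\Big)\le2\,\PP\Big(\min_{h\in\mathcal S}\{\|\mathbf g'\|\|h\|-\langle\mathbf g,h\rangle+\Psi(h)\}\le x\Big).
\end{equation}
We assume $\delta<\delta_c$ until Section~\ref{sec:sparse}.

\subsection{The scalar problem}
\begin{lemma}\label{lem:scalar}
(a) The derivative $\partial_t\cR(t,\alpha)$ is continuous and negative, and $t^2\cR(t,\alpha)$ is nondecreasing in $t$.

(b) For every $\lambda\in[0,1]$, system \eqref{fp} has a solution in a compact subset of $(0,\infty)^2$ that does not depend on $\lambda$. Consequently $c\le\omega\le1$ and $c\lambda\le1-\omega\le C\lambda$.
\end{lemma}
\begin{proof}
Put $z=\Theta/t+g$ and $V=H_t/t=\eta(z;\alpha)-\Theta/t$, so $\|V\|\le\|g\|+\alpha$. If $\|z\|<\alpha$ then $J=0$. If $\|z\|>\alpha$ then $J$ has eigenvalue $1$ along $z$ and eigenvalue $1-\alpha/\|z\|$ on $z^\perp$. In both cases $(I-J)\eta(z;\alpha)=0$. Hence
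\[
\partial_tV=(I-J)\Theta/t^2=-(I-J)V/t,\qquad \partial_tH_t=JV .
\]
Thus $\|H_t\|^2$ is nondecreasing and $\|V\|^2$ is nonincreasing. The derivative of $\|V\|^2$ is negative on the event $\{\Theta\ne0,\|z\|<\alpha\}$, which has positive probability. Dominated convergence gives (a).

As $\alpha$ goes from $0$ to $\infty$, $\omega(t,\alpha)$ decreases strictly from $1/\delta>1$ to $0$. So $1-\omega(t,\alpha)=\lambda/(\alpha t)$ has a unique root $\alpha(t)$, and it is continuous in $t$.

Let $t\to0$ and $\alpha\to\alpha_0\in[0,\infty]$. On $\{\Theta=0\}$ we have $\|V\|=(\|g\|-\alpha)_+$. On $\{\Theta\neq0\}$ we have $V\to g-\alpha_0\Theta/\|\Theta\|$ if $\alpha_0<\infty$, and $\|V\|\to\infty$ otherwise. Fatou's lemma gives $\liminf\cR\ge\delta_c>\delta$. So there is $t_->0$ with $\cR(t_-,\alpha)>\delta$ for all $\alpha$.

For $t\ge t_-$ both $\Theta/t$ and $\lambda/t$ are bounded, so $\alpha(t)$ stays in a fixed compact subset of $(0,\infty)$. Gaussian integration by parts gives
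\begin{equation}\label{stein}
\E\langle g,V\rangle=q\delta\,\omega(t,\alpha).
\end{equation}
Along $\alpha=\alpha(t)$, as $t\to\infty$, we have $\omega(t,\alpha)\to1$ and
\[
\cR(t,\alpha)-\delta\omega(t,\alpha)=\tfrac1q\E\langle V-g,V\rangle=-\tfrac\alpha q\E(\|g\|-\alpha)_++o(1),
\]
uniformly in $\lambda$. So $\cR(t_+,\alpha(t_+))<\delta$ for some $t_+$ independent of $\lambda$. The intermediate value theorem on $[t_-,t_+]$ gives (b).
\end{proof}

Let $g,g'$ be jointly Gaussian, each $N(0,I_q)$, with cross-covariance $xI_q$ and independent of $\Theta$. Let $H_\tau,H'_\tau$ and $J,J'$ be the corresponding quantities from Definition~\ref{def:scalar}. Define
\[
f(x)=\frac{\E\langle H_\tau,H'_\tau\rangle}{q\delta\tau^2},\qquad \Phi(s)=1-f(1-s),\qquad s_0=1,\quad s_{D+1}=\Phi(s_D).
\]
By Hermite expansion $f$ is a power series with nonnegative coefficients, and $f(1)=1$. So $s_D$ is the probability that a branching process with offspring generating function $f$ survives $D$ generations.

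\begin{lemma}\label{lem:branch}
If $q\ge2$, then $\Phi(s)\le(1-c)s$ on $[0,2]$. If $q=1$, then $\Phi(s)\le\omega s-cs^{3/2}$ on $[0,2]$, the sequence $s_D$ decreases to $0$, and for $D\ge1$
\[
s_D\ge c\,D^{-2}e^{-C\lambda D}.
\]
\end{lemma}
\begin{proof}
Gaussian integration by parts gives $f'(x)=\E\tr(JJ')/(q\delta)$. If $q\ge2$ then $\E\tr(J-J^2)\ge c$. By the Cauchy--Schwarz inequality, $|f'|\le\E\tr J^2/(q\delta)\le1-c$.

Let $q=1$. Then $J$ is the indicator that $g$ lies outside an interval of length $2\alpha$ with bounded endpoints, and
\[
\omega-f'(1-s)=\PP(J\ne J')/(2\delta)\ge0 .
\]
For $s\le1$ write $g,g'=\sqrt{1-s/2}\,u\pm\sqrt{s/2}\,u'$ with $u,u'$ independent standard Gaussians, and let $d=\sqrt{s/2}\,|u'|$. For $J\ne J'$ it is necessary that the midpoint $\sqrt{1-s/2}\,u$ lie within $d$ of an endpoint. When $d\le\alpha$ this is also sufficient. Hence $c\sqrt s\le\PP(J\ne J')\le C\sqrt s$. Integrating,
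\[
cs^{3/2}\le\omega s-\Phi(s)\le Cs^{3/2}\qquad(0\le s\le1).
\]
The first inequality extends to $[0,2]$ because $\omega s-\Phi(s)$ is nondecreasing. It implies $s_D\downarrow0$.

On $[0,1]$ we also have $\Phi(s)\ge f'(0)s\ge cs$. Together with the second inequality this gives $\Phi(s)^{-1/2}\le(\omega s)^{-1/2}+C$. By induction, $s_D^{-1/2}\le C(D+1)\omega^{-D/2}$. Finally $\log(1/\omega)\le C\lambda$ by Lemma~\ref{lem:scalar}.
\end{proof}

\subsection{Recognizing the minimizer}
Put $b=\sqrt\delta\,\tau(1-\omega)=\sqrt\delta\,\lambda/\alpha$, $\ \ell=\frac1q\E\|\Theta+H_\tau\|$ and $R=\sqrt\delta\,\tau+1$. Call $h\in\R^p$ an {\em $\varepsilon$-candidate} if
\[
\nn{Ah}\le b+\varepsilon,\qquad \psi(\theta^*+h)/p\le\ell+\varepsilon,\qquad\nn h\le R .
\]
\begin{lemma}\label{lem:stable}
Fix $\varepsilon\in(0,c)$. W.h.p., for every $\varepsilon$-candidate $h$ and every $\theta$ with $G(\theta)-G(\hat\theta)\le\varepsilon\lambda_np$,
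\[
\nn{\theta-\theta^*-h}\le C\varepsilon^{1/4}.
\]
\end{lemma}
\begin{proof}
Define the convex function $\cL(h)=\sqrt\delta\,(\nn{Ah}-b)+\alpha(\psi(\theta^*+h)/p-\ell)$, and let
\[
\Gamma(t)=\frac{\delta t}2+\frac1q\,\E\min_{u\in\R^q}\Big\{\frac{\|u\|^2}{2t}-\langle g,u\rangle+\alpha\|\Theta+u\|\Big\},
\]
extended continuously to $t=0$. The minimum is attained at $u=H_t$, so $\Gamma'(t)=(\delta-\cR(t,\alpha))/2$. By \eqref{fp} and \eqref{stein}, $\Gamma'(\tau)=0$ and $\Gamma(\tau)=\sqrt\delta\,b+\alpha\ell$. Lemma~\ref{lem:scalar} then gives $\Gamma(t)\ge\Gamma(\tau)+c(t-\tau)^2$ for $0\le t\le(R+1)/\sqrt\delta$.

Apply \eqref{gordon} on the ball $\nn h\le R+1$ with $\Psi(h)=\alpha\psi(\theta^*+h)-p\,\Gamma(t)$, where $t=\nn h/\sqrt\delta$. Uniformly on this ball,
\[
\frac{\|\mathbf g'\|\|h\|}p=\frac{\delta t}2+\frac{\nn h^2}{2t}+o_P(1).
\]
Now bound $\|h\|^2/(2t)-\langle\mathbf g,h\rangle+\alpha\psi(\theta^*+h)$ from below by minimizing over each group with $t$ held fixed. By the law of large numbers the result, divided by $p$, converges to $\Gamma(t)-\delta t/2$. The convergence is uniform in $t$, since these functions are monotone and the limit is continuous. So the minimum on the right of \eqref{gordon} is at least $-o_P(p)$. Using $\|Xh\|/p=\sqrt\delta\nn{Ah}+o_P(1)$, we obtain w.h.p.
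\begin{equation}\label{shell}
\cL(h)\ge c\,(\nn h-\sqrt\delta\,\tau)^2-\varepsilon\qquad\mbox{whenever }\nn h\le R+1 .
\end{equation}

Let $h$ be an $\varepsilon$-candidate, so $\cL(h)\le C\varepsilon$. Put $b_n=\sqrt\delta\lambda_n/\alpha$, which tends to $b$. By \eqref{good} we can move $h$ by at most $C\varepsilon$ in the norm $\nn\cdot$ to a point $\tilde h$ with $\nn{A\tilde h-\xi/\sqrt n}\le b_n$. Let $h'=\theta-\theta^*$ and $e=\nn{Ah'-\xi/\sqrt n}$. From $G(\theta)\le G(\theta^*+\tilde h)+\varepsilon\lambda_np$ we get
\[
\frac{e^2-b_n^2}{2\lambda_n}+\frac{\psi(\theta)}p-\ell\le C\varepsilon .
\]
The first term is at least $b_n(e-b_n)/\lambda_n=\sqrt\delta(e-b_n)/\alpha$. Hence $\cL(h')\le C\varepsilon$ for large $n$.

By convexity, $\cL\le C\varepsilon$ on the segment from $h$ to $h'$. By \eqref{shell}, every point of this segment that lies in the ball has norm $\sqrt\delta\,\tau+O(\sqrt\varepsilon)$. The segment starts in the ball, so for small $\varepsilon$ it cannot leave it. The parallelogram law gives
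\[
\nn{h-h'}^2=2\nn h^2+2\nn{h'}^2-4\nn{(h+h')/2}^2\le C\sqrt\varepsilon .\qedhere
\]
\end{proof}

\subsection{Tree expansion of the Lasso solution}
In this subsection and the next, $q=1$.

A {\em tree} is a finite rooted tree whose vertices are labelled by values of $\Theta$, taken up to isomorphism. A single vertex has height $0$. We call the vertices of a tree {\em column vertices}, and we subdivide each edge by a {\em row vertex}; height always refers to the tree before subdivision. An {\em embedding} maps the row vertices injectively into $[n]$ and the column vertices injectively into $[p]$, so that a vertex labelled $a$ goes to an index $j$ with $\theta^*_j=a$. Each edge of the subdivided tree then becomes an entry of $A$. The {\em weight} of the embedding is the product of these entries.

For a tree $\ta$ define three vectors.
\begin{itemize}
\item $Z_\ta(j)$ is the total weight of the embeddings that send the root to $j\in[p]$.
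\item $U_\ta(i)$ is the same sum for $\ta$ with a new row vertex attached above its root and sent to $i\in[n]$.
\item $W_\ta(j)$ is the same sum with a further, unlabelled column vertex attached above that row vertex and sent to $j\in[p]$.
\end{itemize}

Their limits live on a probability space generated by $\Theta$ and by Gaussians $w_\ta\sim N(0,\sigma_\ta^2)$, one for each tree, all independent. If the root of $\ta$ has label $a$, and the tree $\tb$ occurs $d_\tb$ times among its child subtrees, set
\[
z_\ta=\mathbf 1\{\Theta=a\}\prod_\tb\mathrm{He}_{d_\tb}(w_\tb;\sigma^2_\tb),\qquad \sigma_\ta^2=\E z_\ta^2/\delta .
\]
Here $\mathrm{He}_d(\cdot\,;\sigma^2)$ is the monic Hermite polynomial for variance $\sigma^2$, and the definition is by induction on the height. Solving the recursion gives $\sigma_\ta^2=|\mathrm{Aut}(\ta)|\prod_v(\pi_{a(v)}/\delta)$, where $v$ runs over the column vertices and $a(v)$ is the label of $v$. Counting embeddings shows that this is also the limit of $\E W_\ta(j)^2$ and of $\E U_\ta(i)^2$.

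The $z_\ta$ form an orthogonal basis of $L^2$. The rule $\Xi z_\ta=w_\ta$ extends to a bounded linear map on $L^2$. Its values are jointly Gaussian, independent of $\Theta$, and satisfy $\E(\Xi\phi)^2=\E\phi^2/\delta$. Its adjoint is given by $\Xi^*z_\ta=(\pi_a/\delta)z_\tb$ if the root of $\ta$ has label $a$ and exactly one child subtree $\tb$, and by $\Xi^*z_\ta=0$ otherwise. For a finite sum $\phi=\sum c_\ta z_\ta$ write $Z_\phi=\sum c_\ta Z_\ta$ and $U_\phi=\sum c_\ta U_\ta$.

\begin{lemma}\label{lem:tree}
Let $\phi,\phi'$ be finite sums.

(a) In probability,
\[
\frac{\langle Z_\phi,Z_{\phi'}\rangle}p\to\E\phi\phi',\qquad\frac{\|\theta^*+Z_\phi\|_1}p\to\E|\Theta+\phi|,\qquad\nn{AZ_\phi}\to\|\phi+\Xi^*\phi\|_{L^2}.
\]

(b) If $Z'$ is obtained from $Z_\phi$ by keeping a deterministic subset of the embeddings, then the variance of $\nn{Z'}^2$ tends to $0$.
\end{lemma}
\begin{proof}
{\em Moments.} Let $Y(j)$ be a product of factors $Z_\ta(j)$ and $W_\tb(j)$, with $M$ edges in total after subdivision. Expand $\E Y(j)$ over tuples of embeddings. A tuple contributes $O(n^{-M/2})$, and it contributes zero unless each entry that it uses is used at least twice. The union of the images is then a connected graph with at most $M/2$ edges, so it has at most $M/2$ vertices other than $j$. Only tuples that attain equality matter in the limit. For these the union is a tree, and each of its edges is used exactly twice.

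Call a component hanging from a root, together with its edge to that root, a branch. Each embedded branch lies inside one branch of the union. A root edge of the union is used by exactly two embedded branches, and by injectivity they come from different factors. Both must cover that whole branch of the union, so they are isomorphic. Apart from the indicators of the root labels, the limit of $\E Y(j)$ is therefore a sum over pairings of isomorphic branches from different factors, where a pair of shape $\tb$ has weight $\sigma_\tb^2$. This is Wick's formula for the corresponding moment of the $z_\ta$ and $w_\tb$ given $\Theta=\theta_j^*$. The same count applies to the $U_\ta(i)$.

{\em Concentration.} For $j\ne j'$, a pair of tuples contributes to $\operatorname{Cov}(Y(j),Y(j'))$ only if the two share an entry and every entry is used at least twice overall. The union is then connected, with at most $M$ edges and two prescribed vertices. So the covariance is $O(1/n)$. This bound is unaffected by discarding embeddings, which proves (b).

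It follows that all empirical mixed moments of $(\theta^*,Z_\ta,W_\tb)$ converge in probability to those of $(\Theta,z_\ta,w_\tb)$, and that $\nn{U_\phi}^2\to\E\phi^2$. This gives the first limit in (a). It also shows that $Z_\phi$ is within $o_P(1)$, in the norm $\nn\cdot$, of the polynomial defining $\phi$ evaluated at $(\theta^*,W_\tb)$. The law of $(\Theta,w_\tb)$ is determined by its moments, so the second limit follows.

{\em Multiplication by $A$.} Let $\ta$ have $M$ edges after subdivision, and expand $\sum_jA_{ij}Z_\ta(j)$. The embeddings that avoid row $i$ give $U_\ta(i)$. There are $O(n^M)$ others, and each sends some row vertex $x$ to $i$.

If $x$ is not adjacent to the root, the terms are multilinear monomials of second moment $n^{-M-1}$, and each arises $O(1)$ times. Their sum has second moment $O(1/n)$.

If $x$ is adjacent to the root, write $A_{ij}^2=(A_{ij}^2-1/n)+1/n$. The first part again gives terms that are orthogonal up to bounded multiplicity, with total second moment $O(1/n)$. So does the second part if the root has another child, because the remaining monomial still involves column $j$. If the root has label $a$ and a single child subtree $\tb$, then $j$ is summed freely, and the second part is $(\pi_a/\delta+o(1))U_\tb(i)$.

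Thus $\nn{AZ_\phi-U_{\phi+\Xi^*\phi}}\to0$ in probability, which gives the third limit.
\end{proof}

Let $\Pi_D$ be the orthogonal projection onto the closed span of the $z_\ta$ of height less than $D$. Then $\Pi_0=0$, and $\Pi_{D+1}$ is the conditional expectation given $\Theta$ and the $w_\tb$ of height less than $D$.

\begin{lemma}\label{lem:chi}
There is $\chi\in L^2$ with $\|\chi-\Pi_D\chi\|_{L^2}^2=\delta\tau^2s_D$ for all $D\ge0$, and with the following property. For each $\varepsilon>0$, if a finite sum $\phi$ is close enough to $\chi$ in $L^2$, then $Z_\phi$ is an $\varepsilon$-candidate w.h.p.
\end{lemma}
\begin{proof}
Let $\chi_0=0$ and
\[
\chi_{D+1}=\E_g\,\eta\big(\Theta-\Xi\chi_D+\tau\sqrt{s_D}\,g;\ \alpha\tau\big)-\Theta,
\]
where $\E_g$ averages over an extra independent standard Gaussian. We show by induction that $\E\chi_D^2=\delta\tau^2(1-s_D)$. This holds for $D=0$. If it holds for $D$, then $\Xi\chi_D$ has variance $\tau^2(1-s_D)$. Writing the square of $\chi_{D+1}$ with two copies of $g$ gives $\E\chi_{D+1}^2=\delta\tau^2f(1-s_D)$, as required.

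Next we show that $\Pi_D\chi_{D+1}=\chi_D$. This holds for $D=0$. If it holds for $D$, then $\Xi\chi_D$ is measurable for the $\sigma$-field defining $\Pi_{D+1}$, while $\Xi(\chi_{D+1}-\chi_D)$ is independent of that $\sigma$-field and has variance $\tau^2(s_D-s_{D+1})$. Averaging over it gives $\Pi_{D+1}\chi_{D+2}=\chi_{D+1}$.

So $\chi_D$ converges in $L^2$ to some $\chi$ with $\Pi_D\chi=\chi_D$. Since $s_D\to0$,
\[
\chi=\eta(\Theta-\Xi\chi;\alpha\tau)-\Theta,\qquad\E\chi^2=\delta\tau^2 .
\]
This gives the first claim, and also $\E|\Theta+\chi|=\ell$. For any $\phi\in L^2$, Gaussian integration by parts gives
\[
\E[\chi\,\Xi\phi]=-\delta\omega\,\E[\Xi\chi\,\Xi\phi]=-\omega\,\E[\chi\phi].
\]
Hence $\Xi^*\chi=-\omega\chi$ and $\|\chi+\Xi^*\chi\|_{L^2}=b$. The last claim now follows from Lemma~\ref{lem:tree}(a), because the three limits there are continuous in $L^2$.
\end{proof}

\subsection{Lower bound for low-memory algorithms}
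The next lemma says that a chain of Gaussian matrices cannot be multiplied out of order with short messages.

\begin{lemma}\label{lem:game}
Fix $D$, $K$ and disjoint sets $I_1,\ldots,I_D\subset[K]$. Suppose there are no $k_D<\cdots<k_1$ with $k_l\in I_l$ for all $l$. Let $B_1,\ldots,B_D$ be obtained from $A$ by keeping disjoint deterministic sets of entries and setting the rest to zero. Let $\cF_0$ be generated by the entries outside these sets. Let $Q_l\in\R^{p\times n}$ and $v\in\R^p$ be $\cF_0$-measurable, with $\|Q_l\|=O_P(1)$ and $\nn v=O_P(1)$.

In each round $k\in[K]$ a message of $o(n^2)$ bits is announced. It is a function of $\cF_0$, of the earlier messages and, if $k\in I_l$, of $B_l$. If $h$ is determined by $\cF_0$ and the messages, and $\nn h\le R$, then
\[
\frac1p\langle h,\ Q_1B_1Q_2B_2\cdots Q_DB_Dv\rangle\to0\quad\mbox{in probability.}
\]
\end{lemma}
\begin{proof}
Each announcement depends on at most one of the $B_l$. Therefore, given $\cF_0$ and the announcements so far, the $B_l$ are independent, and the law of $B_l$ changes only in the rounds of $I_l$. This stays true when we add further announcements of the same kind.

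{\em Step 1: bounded covariances.} Let $\mathbf g_l$ be the standard Gaussian vector of the kept entries of $\sqrt nB_l$. A standard Gaussian vector conditioned on an event of probability $u$ has a mean of squared norm at most $2\log(1/u)$. So if $\mathcal H$ is the entropy, in nats, of the announcements so far given $\cF_0$, then
\begin{equation}\label{mean}
\E\big\|\E[\mathbf g_l\mid\cF_0,\mbox{announcements}]\big\|^2\le2\mathcal H .
\end{equation}
After the message of a round in $I_l$, repeat the following {\em split} as long as the conditional covariance of $\mathbf g_l$ has an eigenvalue $\varsigma>8$. Take a unit eigenvector $u$ for it, and announce the integer nearest to $\langle u,\mathbf g_l\rangle/\sqrt\varsigma$.

This integer has conditional variance at most $9/4$. Its conditional entropy is thus at most $\frac12\log(2\pi e(\frac94+\frac1{12}))\le2$. After the split, $\langle u,\mathbf g_l\rangle$ is confined to an interval of length $\sqrt\varsigma$ and has variance at most $\varsigma/4$. So the conditional mean of $\mathbf g_l$, which is a martingale, makes a step of conditional second moment at least $3\varsigma/4\ge6$.

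Let $\mathcal H$ be the entropy before the splits of this round, and let $N$ be their number, capped at an arbitrary integer. By \eqref{mean}, $6\,\E N\le2(\mathcal H+2\,\E N)$, so $\E N\le\mathcal H$. Removing the cap, we see that the splitting stops almost surely and at most triples the entropy.

Let $\cF_k$ be generated by $\cF_0$ and all announcements through round $k$, including the splits. Since $K$ is fixed, the total entropy is $o(n^2)$. Write $\bar B_{l,k}=\E[B_l\mid\cF_k]$. For all $l$ and $k$,
\begin{equation}\label{regular}
\operatorname{Cov}(\mathbf g_l\mid\cF_k)\preceq8I,\qquad\E\|\bar B_{l,k}\|_F^2=o(n),\qquad\E\|\bar B_{l,k}\|\le\E\|B_l\|\le\E\|A\|\le C,
\end{equation}
where the last chain uses Jensen's inequality twice.

{\em Step 2: induction along the chain.} Call a random matrix $P$ {\em thin} if $\|P\|=O_P(1)$ and $\|P\|_F^2=o_P(n)$. Put $v_D=v$ and $v_{l-1}=Q_lB_lv_l$. Each $\nn{v_l}$ is $O_P(1)$. Let $k_{D+1}=0$, and let $k_l$ be the first element of $I_l$ after $k_{l+1}$, or $\infty$ if there is none. By hypothesis $k_1=\infty$. We prove the following by downward induction on $l$:
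\begin{quote}
If $k\le K$, $k<k_l$ and $P$ is thin and $\cF_k$-measurable, then $\nn{PB_lv_l}\to0$ in probability.
\end{quote}
Given $\cF_k$, the matrix $B_l$ is independent of $v_l$. By \eqref{regular},
\[
\E\big[\nn{P(B_l-\bar B_{l,k})v_l}^2\ \big|\ \cF_k,v_l\big]\le\frac8n\|P\|_F^2\nn{v_l}^2=o_P(1).
\]
It remains to show that $\nn{\bar B_{l,k}v_l}\to0$. If $l=D$, no round of $I_D$ has occurred yet, so $\bar B_{D,k}=0$. If $l<D$, no round in $[k_{l+1},k]$ belongs to $I_l$. So $\bar B_{l,k}Q_{l+1}$ is $\cF_{k'}$-measurable for $k'=\min\{k,k_{l+1}-1\}$, and it is thin by \eqref{regular}. The statement for $l+1$ applies to $\bar B_{l,k}v_l=(\bar B_{l,k}Q_{l+1})B_{l+1}v_{l+1}$ and completes the induction.

Finally take $l=1$, $k=K$ and the row vector $P=h^TQ_1/\sqrt p$.
\end{proof}

\begin{lemma}\label{lem:shallow}
Let $\phi$ be a finite sum over trees of height at least $D\ge1$. Let $h$ be the output of a $T$-pass low-memory algorithm, with $\nn h\le R$. Then
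\[
\frac{|\langle h,Z_\phi\rangle|}p\le R\,\nu_D\|\phi\|_{L^2}+o_P(1),\qquad\mbox{where}\quad\nu_D^2=\frac1{D!}\Big(\frac{T+1}{\min_a\pi_a}\Big)^D .
\]
\end{lemma}
\begin{proof}
{\em Step 1: removing $y$ and the seed.} Add a first pass, row by row, that stores each $\langle x_i,\theta^*\rangle$ clipped to $[-n,n]$ and rounded to a multiple of $1/n$. This takes $O(n\log n)$ bits. In place of $y$, give the algorithm this vector plus a standard Gaussian vector taken from the seed. The joint law of $X$ and the responses changes by $o(1)$ in total variation. So we may assume that the algorithm makes $T'=T+1$ passes and sees only $X$. It is enough to prove the claim along every sequence of seeds, so we may also assume that the algorithm is deterministic.

{\em Step 2: bad embeddings.} Fix a large integer $K$. Cut the steps into $K$ consecutive windows, some possibly empty, each with at most $2T'np/K$ readings. Let $E_k$ be the set of entries read in window $k$. The {\em type} of an entry is the set of windows that read it. The {\em color} of the entry $(i,j)$ is the pair of residues modulo $K$ of $i$ and of the rank of $j$ among the indices with the same value of $\theta^*$.

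In each tree of $\phi$ fix a descending path $j_0,i_1,j_1,\ldots,i_D,j_D$ from the root $j_0$, where the $i_l$ are row vertices. {\em Mark} the $D$ edges $(i_l,j_l)$. They have no vertex in common. Call an embedding {\em bad} if at least one of the following holds:
\begin{itemize}
\item[(i)] there are $k_D<\cdots<k_1$ such that the $l$-th marked entry lies in $E_{k_l}$ for all $l$;
\item[(ii)] two marked entries lie in a common $E_k$;
\item[(iii)] two of its entries have the same color.
\end{itemize}
For a uniformly random embedding, with the root free, the marked entries take any given values with probability at most $(1+o(1))(np\min_a\pi_a)^{-D}$. Moreover
\[
\sum_{k_D<\cdots<k_1}\prod_l\frac{|E_{k_l}|}{np}\le\frac{T'^D}{D!},\qquad\sum_k\Big(\frac{|E_k|}{np}\Big)^2\le\frac{2T'^2}K .
\]
So (i) has probability at most $\nu_D^2+o(1)$, and (ii) has probability $O(1/K)$. Two distinct edges differ in their row vertex or in their column vertex, so (iii) also has probability $O(1/K)$. The implied constants may depend on $\phi$ and $T$, but not on $K$.

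Let $Z^{\rm bad}$ be the part of $Z_\phi$ that comes from bad embeddings. At a given root, different trees give different multilinear monomials, which are orthogonal. Each monomial of $Z_\ta(j)$ comes from $|\mathrm{Aut}(\ta)|$ embeddings. If $x$ of these are bad, then $x^2\le|\mathrm{Aut}(\ta)|\,x$. So the bad part of $Z_\ta$ has second moment at most the fraction of bad embeddings times $\E\|Z_\ta\|^2$. With Lemma~\ref{lem:tree}(b) we obtain
\begin{equation}\label{bad}
\nn{Z^{\rm bad}}^2\le(\nu_D^2+O(1/K))\|\phi\|_{L^2}^2+o_P(1).
\end{equation}

{\em Step 3: the other embeddings.} Group the remaining embeddings by their tree and by the color and type of each edge. Badness depends only on these data, and the number of groups is bounded in $n$. Fix a group. To each edge of the tree attach the matrix obtained from $A$ by keeping the entries with the prescribed color, type and column label. Since (iii) fails, these matrices keep disjoint sets of entries.

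We may drop the requirement of injectivity. Indeed, if the tree has $M$ edges after subdivision, there are $O(n^M)$ non-injective maps. They give distinct multilinear monomials of second moment $n^{-M}$, and so add a vector whose expected squared Euclidean norm is $O(1)$. Without injectivity, the sum factorizes along the chosen path as
\[
Q_1B_1\cdots Q_DB_Dv,\qquad Q_l=\operatorname{diag}(d_l)\,(B'_l)^T .
\]
Here $B_l$ belongs to the marked edge $(i_l,j_l)$ and $B'_l$ to the edge $(i_l,j_{l-1})$. The vector $d_l$ is the contribution of the side branches at $j_{l-1}$, and $v$ is the contribution of the branches below $j_D$. An empty set of branches contributes the all-ones vector.

These factors are independent. The coordinates of $d_l$ and $v$ are Gaussian polynomials of bounded degree and bounded second moment, so their fourth moments are bounded. Clip these coordinates to $[-\Lambda,\Lambda]$. For a vector $z$ independent of $d$, or of the matrix $B$, we have
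\[
\E\|\operatorname{diag}(d)z\|^2\le\max_j\E d(j)^2\ \E\|z\|^2,\qquad\E\|Bz\|^2\le\E\|B\|^2\ \E\|z\|^2 .
\]
Replacing one factor at a time, we see that clipping changes the product by $O(\Lambda^{-2})$ in $\E\nn\cdot^2$.

After clipping, Lemma~\ref{lem:game} applies. Take $I_l$ to be the type of the $l$-th marked edge, and let the $k$-th message be the state at the end of window $k$. Since (ii) fails, the $I_l$ are disjoint, and window $k$ reads entries of $B_l$ only if $k\in I_l$. Since (i) fails, the hypothesis on the order holds. Letting $n\to\infty$ and then $\Lambda\to\infty$, we find that the group contributes $o_P(1)$ to $\langle h,Z_\phi\rangle/p$.

Thus $|\langle h,Z_\phi\rangle|/p\le R\nn{Z^{\rm bad}}+o_P(1)$. Apply \eqref{bad} and let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $D=\lceil C_1T\rceil$ and $\Delta=\tau\sqrt{\delta s_D}$. By Lemma~\ref{lem:branch}, $\Delta\ge e^{-CD}$. On the other hand, $\nu_D^2\le(2e/(C_1\min_a\pi_a))^D$. So we can fix the constant $C_1$ such that $R\nu_D\le\Delta/4$.

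Let $\varepsilon=c_1\Delta^4$, with $c_1$ so small that Lemma~\ref{lem:stable} applies and its bound $C\varepsilon^{1/4}$ is at most $\Delta/4$. By Lemma~\ref{lem:chi} there is a finite sum $\phi$ such that $Z_\phi$ is an $\varepsilon$-candidate w.h.p., and such that $\phi'=\phi-\Pi_D\phi$ satisfies $\|\phi'\|_{L^2}\ge3\Delta/4$.

Let $h$ be the projection of $\theta_{\rm out}-\theta^*$ onto the ball $\nn\cdot\le R$, which contains $Z_\phi$ w.h.p. Then $h$ is itself the output of a $T$-pass low-memory algorithm. By Lemmas~\ref{lem:tree} and \ref{lem:shallow},
\[
\nn{\theta_{\rm out}-\theta^*-Z_\phi}\ge\nn{Z_\phi-h}\ge\frac{\langle Z_\phi-h,Z_{\phi'}\rangle}{p\,\nn{Z_{\phi'}}}\ge\|\phi'\|_{L^2}-R\nu_D-o_P(1)\ge\frac\Delta2-o_P(1).
\]
By Lemma~\ref{lem:stable}, w.h.p.\ every point with objective gap at most $\varepsilon\lambda_np$, including $\hat\theta$, lies within $\Delta/4$ of $\theta^*+Z_\phi$. Hence w.h.p.\ $\nn{\theta_{\rm out}-\hat\theta}\ge\Delta/5$, and the gap of $\theta_{\rm out}$ exceeds $c_1\Delta^4\lambda_np$. Lemma~\ref{lem:branch} gives $\Delta^2\ge cT^{-2}e^{-C\lambda T}$.
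\end{proof}

\subsection{Upper bound in the dense phase}
We use state evolution \cite{BM11,BMN}, which for Algorithm~\ref{alg:amp} reads as follows. Let $\zeta_0,\zeta_1,\ldots\in\R^q$ be centered, jointly Gaussian and independent of $\Theta$, with $\E\zeta_k\zeta_l^T=\Sigma_{kl}I_q$, where
\[
\Sigma_{kl}=\frac{\E\langle H^k,H^l\rangle}{q\delta},\qquad H^0=-\Theta,\qquad H^{k+1}=\eta(\Theta+\zeta_k;\alpha\tau_k)-\Theta .
\]
In particular $\Sigma_{kk}=\tau_k^2$. Then, for any fixed number of iterations, averages over the groups of pseudo-Lipschitz functions of order two of $(\theta^*,\theta^0-\theta^*,\theta^1-\theta^*,\ldots)$ converge in probability to the corresponding expectations for $(\Theta,H^0,H^1,\ldots)$. Also $\langle u^k,u^l\rangle/n\to\Sigma_{kl}$ in probability. The noise does not enter, because $\nn{\xi/\sqrt n}\to0$.

\begin{proof}[Proof of Theorem \ref{thm:amp}]
By Lemma~\ref{lem:scalar}, the map $t\mapsto t\sqrt{\cR(t,\alpha)/\delta}$ is nondecreasing and fixes $\tau$, and its ratio to $t$ has derivative at most $-c$ between $\tau_0$ and $\tau$. Hence $\tau_k$ moves monotonically towards $\tau$, and $|\tau_k-\tau|\le Ce^{-ck}$.

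Fix $j\ge1$ and let $d_k=1-\Sigma_{k,k+j}/(\tau_k\tau_{k+j})\in[0,2]$. The map $t\mapsto H_t$ is Lipschitz into $L^2$, since $\partial_tH_t=JV$. Therefore
\[
d_{k+1}\le\Phi(d_k)+Ce^{-ck},
\]
with constants that do not depend on $j$. If $q\ge2$, Lemma~\ref{lem:branch} gives $d_k\le Ce^{-ck}$.

If $q=1$, it gives $d_{k+1}\le d_k-c_2d_k^{3/2}+C_2k^{-3}$ for $k\ge1$. Decrease $c_2$ so that $x-c_2x^{3/2}$ is increasing on $[0,8]$, and choose $C_3\ge2$ with $c_2C_3^{3/2}\ge2C_3+C_2$. We claim that $d_k\le C_3/k^2$. This is trivial whenever the right side is at least $2$. If $C_3/(k+1)^2<2$, then $C_3/k^2<8$, and by induction
\[
d_{k+1}\le\frac{C_3}{k^2}-\frac{c_2C_3^{3/2}-C_2}{k^3}\le\frac{C_3}{k^2}-\frac{2C_3}{k^3}\le\frac{C_3}{(k+1)^2}.
\]
Iterating $d_{k+1}\le\omega d_k+Ce^{-ck}$ from $\lceil T/2\rceil$ to $T$ now gives $d_T\le CT^{-2}e^{-c\lambda T}$.

In both cases
\[
\nn{\theta^T-\theta^{T+j}}^2\to\delta\big[(\tau_T-\tau_{T+j})^2+2\tau_T\tau_{T+j}d_T\big]
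\]
in probability, and this limit obeys the bound of the theorem uniformly in $j$.

It remains to show that $\theta^k$ is close to $\hat\theta$ for large $k$. We have $A(\theta^k-\theta^*)=\xi/\sqrt n-u^k+\omega_{k-1}u^{k-1}$. Let $n\to\infty$ and then $k\to\infty$, and use the case $j=1$ above. State evolution gives
\[
\nn{A(\theta^k-\theta^*)}\to\sqrt\delta\,\tau(1-\omega)=b,\qquad\psi(\theta^k)/p\to\ell,\qquad\nn{\theta^k-\theta^*}\to\sqrt\delta\,\tau .
\]
So for every $\varepsilon>0$ and all large fixed $k$, the vector $\theta^k-\theta^*$ is an $\varepsilon$-candidate w.h.p. By Lemma~\ref{lem:stable}, $\nn{\theta^k-\hat\theta}\le C\varepsilon^{1/4}$ w.h.p. Choose $\varepsilon$ small in terms of $T$ and use the triangle inequality.
\end{proof}

\subsection{SVRG in the sparse phase}\label{sec:sparse}
We use the one-epoch inequality of Xiao and Zhang \cite[proof of Theorem 1]{XZ14}; see also \cite[proof of Lemma 6]{QLX}. It needs no strong convexity. If $\max_i\|x_i\|^2\le L$, $\beta<1/(4L)$ and $\hat\theta_\mu$ minimizes $G_\mu$, then
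\begin{equation}\label{epoch}
2\beta(1-4L\beta)m\ \E[G_\mu(\theta^+)-G_\mu(\hat\theta_\mu)]\le\|\tilde\theta-\hat\theta_\mu\|^2+8L\beta^2(m+1)[G_\mu(\tilde\theta)-G_\mu(\hat\theta_\mu)].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:svrg}]
Let $\alpha$ attain the minimum in \eqref{dc}. It is positive because $\delta_c<1$. Apply \eqref{gordon} on the unit sphere with $\Psi(h)=\alpha\max_{z\in\partial\psi(\theta^*)}\langle z,h\rangle$. The minimum on the right is at least
\[
\|\mathbf g'\|-\operatorname{dist}(\mathbf g,\alpha\,\partial\psi(\theta^*))=\sqrt p\,(\sqrt\delta-\sqrt{\delta_c}+o_P(1)).
\]
By homogeneity and convexity, w.h.p.\ $[\psi(\theta^*+h)-\psi(\theta^*)]/p\ge c_0\nn h-C\nn{Ah}$ for all $h$, with a constant $c_0>0$. Fix data for which this and \eqref{good} hold. For every $\mu\ge p^{-1/2}$ and every $h$,
\[
\frac{G_\mu(\theta^*+h)-G_\mu(\theta^*)}p\ge\tfrac12\nn{Ah}^2-C\mu\nn{Ah}+c_0\mu\nn h\ge c_0\mu\nn h-C\mu^2 .
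\]
By convexity of $G_\mu$ we conclude:
\begin{equation}\label{cert}
\mbox{if some $z\in\partial G_\mu(\theta)$ has $\nn z\le c_0\mu/2$, then }\nn{\theta-\theta^*}\le C\mu .
\end{equation}
In particular $\nn{\hat\theta_\mu-\theta^*}\le C\mu$.

Take a constant $\gamma\le\|A\|^{-2}$, and $\kappa=\gamma c_0/2$. The vector $(\gamma^{-1}I-A^TA)(\theta^+-\theta')$ is a subgradient of $G_\mu$ at $\theta'$. So \eqref{cert} applies to $\theta'$ whenever the test is passed. Hence $\nn{\tilde\theta-\theta^*}\le C\mu$ at the start of every epoch, including the first, with $C$ independent of $\beta_0$. It follows that $\|\tilde\theta-\hat\theta_\mu\|^2$ and $G_\mu(\tilde\theta)-G_\mu(\hat\theta_\mu)$ are both at most $C\mu^2p$.

For $\beta_0\le1/16$, inequality \eqref{epoch} with $L=2p$ gives $\E[G_\mu(\theta^+)-G_\mu(\hat\theta_\mu)]\le C\beta_0\mu^2p$. A proximal gradient step lowers the objective by at least $\|\theta'-\theta^+\|^2/(2\gamma)$, so $\E\nn{\theta'-\theta^+}^2\le C\beta_0\mu^2$. If $\beta_0$ is a small enough constant, each test is thus passed with conditional probability at least $1/2$.

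After $S$ epochs, therefore, $\E\mu^2\le(5/8)^S+\lambda_n^2$. An epoch costs at most $C$ passes, and $\nn{\tilde\theta-\hat\theta}\le C\mu+C\lambda_n\le C\mu$. The theorem follows.
\end{proof}

\subsection{Proof of corollaries}
\begin{proof}[Proof of Corollary \ref{cor:pt}]
Here $\lambda=0$. In the sparse phase use Theorem~\ref{thm:svrg} and Markov's inequality; the reading order of Algorithm~\ref{alg:svrg} does not depend on the outcome of its tests. In the dense phase use Theorem~\ref{thm:amp} for the upper bounds and Theorem~\ref{thm:lower} for the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Simulate the algorithm on a schedule that alternates independent uniform rows and columns. When it wants a row with probabilities $(P_i)$, accept a proposed row $i$ with probability $nP_i/\Lambda$, and ignore the proposed columns. Treat requests for columns in the same way. Each request is served with the correct law, after a number of proposals of its kind that is geometric with mean $\Lambda$. A request reads at least $n$ entries, so there are at most $Tp$ requests. W.h.p.\ the simulation therefore ends within $C\Lambda T$ passes. Stop it at that point and apply Theorem~\ref{thm:lower}.
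\end{proof}

\end{document}
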